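# A tight convergence analysis of lower bound lifting for the $p$-center problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $p$-center problem, $p$ facilities are opened so that the largest distance from a customer to its nearest facility is as small as possible. Gaar and Sinnl strengthen the classical linear programming (LP) relaxation by repeatedly feeding its value back into its cuts. This lifting ends at the fractional set cover bound $LB^\#$. We ask how good the bound is after $k$ rounds.

For metric instances we show that its worst-case ratio to the optimum is $\min\{1-(p/(p+1))^k,\,1/3\}$. The formula is exact for $k\le (p+1)/10$, and it holds for all $k$ up to a factor that tends to one as $p$ grows. In particular, the classical relaxation has integrality gap exactly $p+1$ for $p\ge 9$. For $k=o(p)$, the much larger Sherali–Adams relaxation of level $k-1$ has asymptotically the same worst-case ratio.

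Getting close to $LB^\#$ can take far longer. In the plane the worst-case number of rounds is $2^{\Theta(p)}$, and $n$ points can force $\Theta(n^2)$ rounds. However, in every instance slow convergence is confined to few values of $p$.

## 1 Introduction

The *(vertex) $p$-center problem* (pCP) is one of the basic models of location science (Daskin, 2013). An instance consists of finite sets $I$ of customers and $J$ of locations, distances $d_{ij}\ge0$, and an integer $1\le p\le|J|$. Its optimal value is
$$OPT=\min_{S\subseteq J,\,|S|=p}\ \max_{i\in I}\ \min_{j\in S}d_{ij},$$
which we assume to be positive. The instance is *metric* if the distances come from a metric $d$ on $I\cup J$, where $I$ and $J$ may overlap. The classical formulation is
$$\text{(PC1)}\qquad \min\Big\{z:\ \sum_j y_j=p,\quad \sum_jx_{ij}=1\ \ \forall i,\quad x_{ij}\le y_j\ \ \forall i,j,\quad \sum_jd_{ij}x_{ij}\le z\ \ \forall i\Big\}$$
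with binary $x,y$ and real $z$.

If $t\le OPT$, then replacing each $d_{ij}$ by $\max\{t,d_{ij}\}$ preserves $OPT$. Let $\mathcal L(t)$ be the value of the LP-relaxation of (PC1) after this replacement. Gaar and Sinnl (2022) show that projecting out $x$ leaves an LP with $|J|+1$ variables and the *lifted optimality cuts*
$$z\ge\max\{t,d_{ij}\}-\sum_{j':\,d_{ij'}<d_{ij}}\big(\max\{t,d_{ij}\}-\max\{t,d_{ij'}\}\big)\,y_{j'} .$$
With $D=\{d_{ij}:i\in I,\,j\in J\}$, their lifting procedure computes
$$LB_0=\min D,\qquad LB_k=\min\{r\in D:\ r\ge\mathcal L(LB_{k-1})\}.$$
They prove that it stops at $LB^\#$, the smallest radius that admits a fractional set cover of weight at most $p$. Their only estimate of its speed is that $D$ has at most $|I||J|$ elements. A solver can afford just a limited number of rounds, so we ask what $k$ rounds achieve.

### 1.1 Contribution and outline

Let $\theta=p/(p+1)$, and let $\rho(p,k)$ be the infimum of $LB_k/OPT$ over all metric instances. Our main result is
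$$\rho(p,k)=1-\theta^k\quad\text{whenever }1-\theta^k\le\tfrac1{10},$$
$$\rho(p,k)=\big(1-O(p^{-1/3}\log p)\big)\min\{1-\theta^k,\tfrac13\}\quad\text{uniformly in }k.$$
Thus, for large $p$, about $p\ln(3/2)$ rounds are necessary and sufficient to approach the guarantee $1/3$ known for $LB^\#$. We complement this in three ways.

- For $k\le p/32$, both $k$ rounds of lifting and level $k-1$ of the Sherali–Adams hierarchy for (PC1) have worst-case ratio $k/p+O(k^2/p^2)$.
- For points in the plane and fixed small $\varepsilon$, reaching $(1-\varepsilon)LB^\#$ takes $2^{\Theta(p)}$ rounds in the worst case. The trivial bound of $|I||J|$ rounds is tight up to a constant factor, even for polynomially bounded integer coordinates.
- In every instance, the gap $LB^\#-LB_k$ averaged over $P\le p<2P$ is at most $16/k+1/P$ times the value of $LB^\#$ for $p=P$.

Section 2 collects basic properties of the lifting. Section 3 treats the worst-case ratio, Section 4 treats the approach to $LB^\#$, and Section 5 discusses what remains open.

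### 1.2 Literature review

Elloumi et al. (2004) introduced the bound $LB^\#$ through a formulation stronger than (PC1). They compute it by binary search and prove $LB^\#\ge OPT/3$ for metric instances. Ales and Elloumi (2018) reach it by repeatedly solving an LP-relaxation and raising the small distances. Gaar and Sinnl (2022) obtain it from lifted cuts inside a single branch-and-cut algorithm. Their lifting was carried over to related problems by Gaar and Sinnl (2023) and Gaar et al. (2026). These works identify the limit of the iteration, and we know of no earlier analysis of its rate.

The closest result for a single round is due to Harris et al. (2019). Suppose that a probability distribution on $p$-subsets of $J$ gives each customer $i$ expected distance at most $z_i$. They find one subset that serves each $i$ within $(p+2)z_i$, and they note that $p+1$ equidistant points exclude any factor below $p+1$. Every such distribution yields an LP solution. Hence, for equal $z_i$ and $p\ge9$, our Corollary 6 gives the optimal factor under a weaker hypothesis.

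Several of our tools are borrowed. Lemma 2 adapts the filtering of Lin and Vitter (1992), and Corollary 3 uses the packing argument of Hochbaum and Shmoys (1986). Serving pairs of well-separated customers through a matching is an idea of Nagarajan et al. (2020) for Euclidean instances. Section 3.4 symmetrizes a certificate and evaluates it at an infeasible parameter, in the spirit of Grigoriev (2001). Section 4.3 uses the step sizes of the Frank–Wolfe method (see Jaggi, 2013). Averaging over the number of centers appears for $k$-means++ in Rozhoň (2026).

## 2 Basic properties of the lifting

In this section we bound $\mathcal L$ from both sides. We write $a^+=\max\{a,0\}$ and $y(F)=\sum_{j\in F}y_j$. For a customer $i$ we use the balls $B(i,r)=\{j\in J:d_{ij}\le r\}$ and $B^\circ(i,r)=\{j\in J:d_{ij}<r\}$. For real $q\ge1$ let
$$\tau(r)=\min\{y(J):\ y\ge0,\ y(B(i,r))\ge1\ \ \forall i\in I\},\qquad LB^\#_q=\min\{r:\tau(r)\le q\},$$
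where $\tau(r)=\infty$ if some ball is empty. Then $LB^\#=LB_p^\#\in D$.

We prove all guarantees for the sequence without rounding,
$$t_0=0,\qquad t_h=\mathcal L(t_{h-1}).$$
The vector $y$ of an optimal solution in round $h$ is denoted by $y^h$. Note that every customer has a location within distance $t_1$.

**Lemma 1.** *Let $t\ge0$.*

*(a) If $y$ is part of an optimal solution for $\mathcal L(t)$, then for all $i\in I$, $\alpha\in\mathbb R$ and $r>t$,*
$$\alpha-\mathcal L(t)\le\sum_j\big(\alpha-\max\{t,d_{ij}\}\big)^+y_j,\tag{1}$$
$$y(B^\circ(i,r))\ge\frac{r-\mathcal L(t)}{r-t}.\tag{2}$$

*(b) Every $y\in[0,1]^J$ with $y(J)=p$ satisfies*
$$\mathcal L(t)\le t+\int_t^\infty\max_{i\in I}\big(1-y(B(i,r))\big)^+dr.\tag{3}$$

*(c) The function $\mathcal L$ is nondecreasing, and $t_{k-1}\le t_k\le LB_k\le LB^\#$ for all $k\ge1$.*

*Proof.* We have $\alpha-\mathcal L(t)\le\sum_j(\alpha-\max\{t,d_{ij}\})x_{ij}$ and $0\le x_{ij}\le y_j$. This gives (1), and $\alpha=r$ gives (2).

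For (b), assign each customer $i$ to the nearest unit of weight of $y$. The part of $i$ that is served from beyond distance $r$ equals $(1-y(B(i,r)))^+$, and we integrate over $r\ge t$.

Monotonicity and $\mathcal L(t)\ge t$ are immediate. Take an optimal fractional cover of radius $LB^\#$ and increase it to weight $p$ within $[0,1]^J$. Then (3) yields $\mathcal L(LB^\#)=LB^\#$, and (c) follows by induction. ∎

The right-hand side of (3) is the value of $y$ in the LP-relaxation of Elloumi et al. (2004) with raised distances. All our slow instances are analyzed through (3). Our results on the lifting therefore also hold when that stronger relaxation is iterated.

**Lemma 2.** *For every real $q>p$ we have $\mathcal L(t)\ge\frac pq\,t+(1-\frac pq)LB_q^\#$. Consequently $t_k\ge(1-(p/q)^k)LB_q^\#$.*

*Proof.* Let $y$ be optimal for $\mathcal L(t)$, and let $r^*=(q\mathcal L(t)-pt)/(q-p)\ge t$. For $r>r^*$ the right-hand side of (2) is at least $p/q$. So $(q/p)y$ is a fractional cover of radius $r$ and weight $q$. Hence $LB_q^\#\le r^*$, which is the first claim. The second follows by induction. ∎

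**Corollary 3.** *Every metric instance satisfies $t_k\ge\frac13(1-\theta^k)OPT$. If $I\subseteq J$, then $t_k\ge\frac12(1-\theta^k)OPT$.*

*Proof.* Let $p<q<p+1$ and $r=LB^\#_q$. A maximal set of customers with disjoint balls $B(\cdot,r)$ has at most $p$ members, and every customer is within $2r$ of one of them. Thus $OPT\le3r$, and $OPT\le 2r$ if $I\subseteq J$. Apply Lemma 2 and let $q$ tend to $p+1$. ∎

For small $k$, this general bound is too weak by a factor of three, as we show next.

## 3 The worst-case bound after $k$ rounds

We construct slow instances in Section 3.1 and prove matching guarantees in Sections 3.2 and 3.3. Section 3.4 compares the lifting with the Sherali–Adams hierarchy.

### 3.1 Instances with slow progress

**Theorem 4.** *For all $p,k\ge1$ and $\varepsilon>0$ there is a metric instance with $LB^\#=OPT$ and $LB_k\le(\min\{1-\theta^k,\frac13\}+\varepsilon)\,OPT$.*

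*Proof.* First let $I=J$ consist of $p+1$ points at mutual distance $1$. Then $LB^\#=OPT=1$. Inequality (3) with $y\equiv\theta$ gives $1-\mathcal L(t)\ge\theta(1-t)$ for $t\le1$.

Next let $N\ge3$ and take the graph metric of $K_{N,N}$ minus a perfect matching, with customers on one side and locations on the other. Add $p-1$ points that belong to both $I$ and $J$ and have distance $3$ from all other points. For $r<3$ we have $\tau(r)\ge p-1+N/(N-1)>p$, so $LB^\#=OPT=3$. Put weight $1$ on the added points and $1/N$ on the other locations. Then (3) gives $\mathcal L(t)\le\max\{t,1\}+2/N$.

It remains to make the rounding harmless. In either instance, choose a location that attains the distance $\min D$. Attach to it a path of new locations with edge length $\eta$ and total length at least $3$. The new locations are dominated, so $OPT$, $LB^\#$ and our estimates of $\mathcal L$ are unaffected. Rounding now gains at most $\eta$ per round. Hence $LB_k\le1-\theta^k+k\eta$ in the first instance and $LB_k\le1+2k/N+k\eta$ in the second. Choose $\eta$ small and $N$ large. ∎

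### 3.2 The exact ratio in the early rounds

We use the Tutte–Berge formula (see Lovász and Plummer, 1986). It states that every graph $G$ has a vertex set $U$ such that a maximum matching has size $|U|+\sum_C\lfloor|C|/2\rfloor$, where $C$ runs over the components of $G-U$. We also need
$$\frac{R-2a-T}{R-3a}\ge1-\frac TR\qquad\text{for }0\le a<R/3\text{ and }3T\le R,\tag{4}$$
which is equivalent to $a(R-3T)\ge0$.

**Theorem 5.** *Every metric instance satisfies $t_k\ge\min\{1-\theta^k,\frac1{10}\}\,OPT$.*

*Proof.* Let $R=OPT$ and $T=\min\{1-\theta^k,\frac1{10}\}R$, and suppose that $t_k<T$. We show that $\bar y=(y^1+\dots+y^k)/k$ has weight more than $p$, which is impossible.

Let $Q$ be a maximal set of customers with pairwise distances at least $4T$. Partition $I$ into clusters $V_i\ni i$ for $i\in Q$, such that $d(i,v)<4T$ for all $v\in V_i$. Define
$$F_i=\{j\in J:\ d_{vj}<R\text{ for all }v\in V_i\}.$$
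Since $R\ge10T$, the set $F_i$ contains $B(i,6T)$ and is therefore nonempty.

Let $G$ be the graph on $Q$ in which $i$ and $i'$ are adjacent if $F_i\cap F_{i'}\neq\emptyset$. A matching $M$ yields at most $|Q|-|M|$ locations that meet every $F_i$. These serve all customers within distance less than $R$, so $|Q|-|M|\ge p+1$. By the Tutte–Berge formula there is a set $U$ such that the components $C$ of $G-U$ satisfy
$$\sum_C\lceil|C|/2\rceil\ge p+1 .$$
The sets $F_C=\bigcup_{i\in C}F_i$ are pairwise disjoint. As $\theta(p+1)=p$, it suffices to prove
$$\bar y(F_C)>\theta\,\lceil|C|/2\rceil\qquad\text{for every component }C.\tag{5}$$

We first derive a packing estimate. Let $W$ be a set of $q\ge2$ customers with pairwise distances at least $2\delta>0$, and let $\alpha=q\delta/(q-1)$. Every location $j$ satisfies $\sum_{v\in W}(\alpha-d_{vj})^+\le\alpha$. This is clear if at most one term is positive. If $l\ge2$ terms are positive, their distances add up to at least $l\delta$, so the sum is at most $l(\alpha-\delta)\le\alpha$. Summing (1) over $W$ and using $t_h<T$ gives
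$$y^h\Big(\bigcup_{v\in W}B^\circ(v,\alpha)\Big)\ge\frac{q(\alpha-T)}{\alpha}=q-\frac{(q-1)T}\delta\qquad(1\le h\le k).\tag{6}$$

*Case 1: $|C|\ge2$.* Apply (6) with $W=C$ and $\delta=2T$. As $\alpha\le4T$, the balls lie in $F_C$. Thus $\bar y(F_C)\ge(|C|+1)/2$, which implies (5).

In the remaining cases $C=\{i\}$. Let $2a<8T$ be the diameter of $V_i$, attained by $u,v\in V_i$ (possibly $u=v$), and let $L=R-2a>2T$. Both $B^\circ(u,L)$ and $B^\circ(v,L)$ lie in $F_i$.

*Case 2: $a\ge T$.* Inequality (6) with $W=\{u,v\}$ and $\delta=T$ gives $\bar y(F_i)\ge1$.

*Case 3: $a<T$.* Let $s_h=\max\{t_h,a\}<T$. For every location $j$,
$$\big(L-\max\{t_{h-1},d_{uj}\}\big)^++\big(L-\max\{t_{h-1},d_{vj}\}\big)^+\le2(L-s_{h-1}).$$
If both terms are positive, this follows from $d_{uj}+d_{vj}\ge2a$. Otherwise it follows from $L>2s_{h-1}$. The left-hand side vanishes outside $F_i$. So adding (1) for $u$ and $v$ with $\alpha=L$ gives
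$$y^h(F_i)\ge\frac{L-t_h}{L-s_{h-1}}\ge\frac{L-s_h}{L-s_{h-1}}.$$
These bounds telescope. The inequality of arithmetic and geometric means and (4) yield
$$\bar y(F_i)^k\ge\frac{L-s_k}{L-a}>\frac{R-2a-T}{R-3a}\ge1-\frac TR\ge\theta^k .$$
This proves (5). ∎

Theorems 4 and 5 show that $\rho(p,k)=1-\theta^k$ whenever this value is at most $1/10$. This includes all $k\le(p+1)/10$. For $k=1$, Theorem 5 and the $p+1$ equidistant points give the following.

**Corollary 6.** *For $p\ge9$, the LP-relaxation of* (PC1) *has integrality gap exactly $p+1$ on metric instances. The gap is attained with $I=J$.*

### 3.3 The asymptotic ratio in all rounds

Once the bound exceeds $OPT/10$, the clusters above become too wide. We replace them by balls of two sizes.

**Lemma 7.** *Consider a metric instance with $OPT=1$, and let $t_1<b<1/3$. Let $\nu$ be the maximum number of customers with pairwise disjoint balls $B^\circ(\cdot,b)$. Then there are $p+1$ pairwise disjoint open balls around customers, of which at most $2(\nu-p)$ have radius $1/3$ and the others have radius $1-2b$.*

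*Proof.* All balls in this proof are open, and they are nonempty because $b>t_1$. Let $L=1-2b$, and let $Q$ be a maximal set of customers with disjoint $b$-balls. Every customer is within $2b$ of $Q$.

Join two members of $Q$ if their $L$-balls meet, and take a maximal matching $M$. As in the previous proof, $|Q|-|M|\ge p+1$. The set $A$ of unmatched members has disjoint $L$-balls, and $|A|=|Q|-2|M|\ge2p-\nu$.

Let $H$ be the set of customers whose $b$-ball misses the $b$-balls of all members of $A$. Let $A'\subseteq H$ be a maximal set with disjoint $\frac13$-balls. The $b$-balls of $A\cup A'$ are disjoint, so $|A'|\le\nu-|A|\le2(\nu-p)$.

Consider the $L$-balls of $A$ together with the $\frac13$-balls of $A'$. A set of locations that meets all of them serves $I\setminus H$ within less than $2b+L=1$, and it serves $H$ within less than $\frac23+\frac13$. It therefore has at least $p+1$ elements. So in the intersection graph of these balls, the number of vertices exceeds the size of a maximum matching by at least $p+1$. The graph is bipartite, and by König's theorem this difference is the size of a largest independent set. ∎

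**Theorem 8.** *Let $\varepsilon=4(1+\ln p)\,p^{-1/3}$. Every metric instance satisfies $t_k\ge(1-\varepsilon)\min\{1-\theta^k,\frac13\}\,OPT$ for all $k\ge1$.*

*Proof.* Scale to $OPT=1$, and let $T=\min\{1-\theta^k,\frac13\}$ and $\gamma=p^{-1/3}$. Suppose that $t_k<(1-\varepsilon)T$. Then $4\gamma\le\varepsilon<1$ and $t_k\le k/p$.

One of the first $\lfloor\gamma k\rfloor+1$ rounds gains at most $t_k/(\gamma k)\le\gamma^2$. So there is an $h\le\gamma k$ with $t_{h+1}-t_h\le\gamma^2$. Let $b=t_h+\gamma$, so that $t_1<b<1/3$. By (2), every open $b$-ball has weight at least $1-\gamma$ under $y^{h+1}$. Hence $\nu\le p/(1-\gamma)$ and $2(\nu-p)\le4\gamma p$.

Let $r_0,\dots,r_p$ be the radii of the balls from Lemma 7. They all exceed $t_k$. For $h<g\le k$, inequality (2) and disjointness give $\sum_l(r_l-t_g)/(r_l-t_{g-1})\le p$. By concavity of the logarithm,
$$\ln\frac1\theta\le\frac1{p+1}\sum_{l=0}^p\ln\frac{r_l-t_{g-1}}{r_l-t_g}.$$
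Let $\phi(x)=-\ln(1-x)$. We sum over $g$ and apply (4) with $(R,a,T)$ replaced by $(1-2\gamma,t_h,t_k)$. This gives
$$(k-h)\ln\frac1\theta\le\ln\frac{1-2b-t_h}{1-2b-t_k}+4\gamma\,\phi(3t_k)\le\phi\Big(\frac{t_k}{1-2\gamma}\Big)+4\gamma\,\phi(3t_k).$$

The left-hand side is at least $(1-\gamma)\phi(T)$. We have $T\le\phi(T)$, and convexity gives $\phi(cx)\le c\phi(x)$ for $c\in[0,1]$. Therefore
$$\phi\Big(\frac{t_k}{1-2\gamma}\Big)\le\frac{1-\varepsilon}{1-2\gamma}\,\phi(T),\qquad \phi(3t_k)\le3T\ln\frac1\varepsilon\le\phi(T)\ln p .$$
After multiplying by $(1-2\gamma)/\phi(T)$ we obtain $1-3\gamma\le1-\varepsilon+4\gamma\ln p$. This contradicts the definition of $\varepsilon$. ∎

This completes the main result. The instances of Theorem 4 have $LB^\#=OPT$, so the same formulas describe the worst case of $LB_k/LB^\#$.

### 3.4 Comparison with the Sherali–Adams hierarchy

A *$k$-product* is a product of at most $k$ factors $v$ or $1-v$, where each $v$ is a binary variable of (PC1). Multiply every constraint of the LP-relaxation, including $0\le v\le1$, by every $(k-1)$-product. For $k\ge2$, also multiply every equation by $z$ times every $(k-2)$-product. Then reduce $v^2$ to $v$ and linearize.

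Let $SA_k$ be the minimum of $z$ in the resulting LP, whose size is $(|I||J|)^{O(k)}$. This is level $k-1$ of the hierarchy of Sherali and Adams (1994), strengthened by the products of the equations with $z$. As in (PC1), no upper bound on $z$ is imposed.

**Theorem 9.** *Every instance satisfies $SA_k\ge t_k$. For $k\le p/32$ there is a metric instance with $SA_k\le(k/p+8/\mu^2)\,OPT$, where $\mu=\lfloor p/(8k)\rfloor$.*

*Proof.* Let $E[\cdot]$ denote the linearized value in a feasible solution. We show by induction on $h=1,\dots,k$ that $E[\pi z]\ge t_hE[\pi]$ for every $(k-h)$-product $\pi$. For every customer $i$ we claim
$$E[\pi z]\ge\sum_j\max\{t_{h-1},d_{ij}\}\,E[\pi x_{ij}].\tag{7}$$
For $h=1$ this is a constraint. For $h\ge2$ we have $E[\pi z]=\sum_jE[\pi x_{ij}z]$. Each term is at least $t_{h-1}E[\pi x_{ij}]$ by induction. It is also at least $d_{ij}E[\pi x_{ij}]$, by the distance constraint of $i$ multiplied by $\pi x_{ij}$. This proves (7).

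If $E[\pi]=0$, then (7) gives $E[\pi z]\ge0$. Otherwise $E[\pi\cdot(x,y,z)]/E[\pi]$ is feasible for the LP that defines $\mathcal L(t_{h-1})=t_h$. This completes the induction, and $h=k$ gives $SA_k\ge t_k$.

For the second claim let $I=\{0,\dots,p\}$, and let $J$ consist of $I$ and $p-1$ spare locations. Distinct points have distance $1$, so $OPT=1$. By LP duality there are nonnegative combinations $\sigma_i$ of $(k-1)$-products such that
$$z-SA_k=\sum_{i\in I}\sigma_i\cdot(z-1+x_{ii})+\sigma$$
for all real $z$ and all feasible binary $(x,y)$, where $\sigma=\sigma(x,y)\ge0$. Comparing the coefficients of $z$ and setting $z=1$ shows that, on these points,
$$\sum_i\sigma_i=1\qquad\text{and}\qquad g:=\sum_i\sigma_ix_{ii}\le1-SA_k\le 1 .$$

For $s\in\{1,\dots,p\}$ we draw a feasible solution as follows. Open all of $I$ except for a uniformly random $s$-subset of $\{1,\dots,p\}$. Independently, open a uniformly random set of $s-1$ spare locations. Assign each customer to itself if possible, and to $0$ otherwise.

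Each factor of a product is now constant or prescribes the state of one location. Suppose that a nonvanishing $k$-product requires $a$ closed and $b$ open locations in $\{1,\dots,p\}$, as well as $e$ open and $f$ closed spare locations. In terms of falling factorials, its expectation is
$$H(s)=\frac{(s)_a\,(p-s)_b}{(p)_{a+b}}\cdot\frac{(s-1)_e\,(p-s)_f}{(p-1)_{e+f}},\qquad a+b+e+f\le k.$$
So the expectation $G(s)$ of $g$ is a nonnegative combination of such polynomials. It has degree at most $k<p$ and is determined by its values on $\{1,\dots,p\}$. All nonvanishing terms of $1-g=\sum_i\sigma_i(1-x_{ii})$ have $a\ge1$. Hence $G(0)=1$.

A term of $G$ is positive at $0$ only if $a=0$ and $e$ is even, and then
$$\frac{H(s)}{H(0)}=\binom{s-1}e\frac{(p-s)_b\,(p-s)_f}{(p)_b\,(p)_f}.$$
Let $w_e$ be the total contribution to $G(0)$ of these terms with parameter $e$. Then $w_0+\sum_{e\ge2}w_e\ge1$.

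For $2\le e\le k$ take $s=1+e\mu\le ep/(4k)$. The last fraction has at most $k$ factors, each at least $1-2s/p\ge1-e/(2k)\ge2^{-e/k}$. Moreover $\binom{e\mu}e\ge\mu^e$. All terms of $G$ are nonnegative at $s$, so $1\ge G(s)\ge w_e(\mu/2)^e$. As $\mu\ge4$, we get $w_0\ge1-8/\mu^2$.

Finally, for $e=0$ we have $H(1)/H(0)=(1-b/p)(1-f/p)\ge1-k/p$. Thus $1-SA_k\ge G(1)\ge(1-k/p)(1-8/\mu^2)$. ∎

Together with Theorem 5, this shows that the worst-case ratio of $SA_k$ on metric instances is $k/p+O(k^2/p^2)$. For $k=o(p)$, solving $k$ small LPs thus gives asymptotically the same guarantee as one LP whose size is exponential in $k$.

## 4 The number of rounds needed to approach $LB^\#$

The benchmark instances of the pCP have $I=J$, and many of them are planar. Section 4.1 shows that the lifting can be very slow even there, and Section 4.2 gives a matching upper bound. Section 4.3 shows that this behavior is rare.

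### 4.1 Planar instances with exponentially many rounds

**Theorem 10.** *Let $p$ be a multiple of $6$ and $M=2^{p/3}$. There is a set $I=J$ of $n=3p+2\sqrt M$ points in the plane, with integer coordinates of size $O(pM)$, such that*
$$LB^\#=OPT=\beta M\qquad\text{and}\qquad LB_k\le M+k\quad\text{for all }k.$$
*Here $\beta=\sqrt2$ for Euclidean distances and $\beta=2$ for $\ell_1$-distances.*

*Proof.* Let $s=p/3$ and $N=\sqrt M$. The instance has three kinds of points.

- For $h=1,\dots,s$, *ring* $h$ consists of the eight points $M(4h+u,v)$ with $(u,v)\in\{-1,0,1\}^2\setminus\{(0,0)\}$. Its two points with $v=0$ are its *hubs*.
- For $h=1,\dots,s-1$, *link* $h$ is the point $M(4h+2,0)$.
- The *ruler* consists of the points $(u,4M)$ with $u\in\{0,-N,\dots,-N^2\}\cup\{M-N+1,\dots,M\}$.

These are $9s+2N=n$ points. The ruler lies within distance $M$ of its point $o=(0,4M)$ and has distance at least $3M$ from the rest. It realizes every integer distance in $[M,2M]$.

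We define weights $w\ge0$ using
$$a_h=\frac{2^{h-1}}{M+1},\qquad b_h=\frac{2^{s-h}}{M+1},\qquad c_h=1-2a_h-b_h=1-a_{h+1}-2b_{h+1}.$$
Note that $c_0=c_s=0$ and that $c_h\ge0$ in between. Link $h$ gets weight $c_h$, the point $o$ gets weight $1$, and the other ruler points get weight $0$. Ring $h$ gets the weights
$$\begin{matrix}b_h&1-a_h-b_h&a_h\\a_h&&b_h\\b_h&1-a_h-b_h&a_h\end{matrix}$$

Every ball $B(i,M)$ has weight exactly $1$. This is evident for the ruler and for the top and bottom rows of a ring. For a left hub, a right hub and a link, the weights are $a_h+2b_h+c_{h-1}$, $\ b_h+2a_h+c_h$ and $b_h+c_h+a_{h+1}$, respectively.

The $2s$ top and bottom rows, the $s-1$ balls around links and the ruler are disjoint and have weight $1$ each. Only the two outermost hubs remain, with weights $a_1=b_s=1/(M+1)$. Hence
$$w(J)=p+\frac2{M+1}.$$

For $M\le r<\beta M$, all balls of radius $r$ still have weight $1$. By symmetry of the distances, every fractional cover $y$ of radius $r$ satisfies
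$$y(J)=\sum_jy_j\,w(B(j,r))=\sum_iw_i\,y(B(i,r))\ge w(J)>p .$$
So $LB^\#\ge\beta M$. Opening $o$ and all hubs uses $2s+1\le p$ facilities and gives $OPT\le\beta M$.

Now let $y$ arise from $w$ by deleting the weight of the two outermost hubs, so that $y(J)=p$. Only the $M$-balls of these hubs and of their adjacent corners lose weight, and each loses $1/(M+1)$. Within distance $2M$, such a corner reaches its whole row, which has weight $1$. Such a hub reaches its two adjacent corners and the midpoints of both rows, which have total weight $2-2/(M+1)\ge1$. Thus (3) gives
$$\mathcal L(t)\le t+\frac M{M+1}<t+1\qquad\text{for }t\ge M.$$
Since $\mathcal L$ is nondecreasing and $M+k\in D$ for $k\le M$, induction yields $LB_k\le M+k$. For $k>M$ the claim is trivial. ∎

The procedure therefore needs at least $(\beta-1)M=\Omega(n^2)$ rounds. For $p=60$ the Euclidean instance has $2228$ points and needs more than $434\,000$ rounds, whereas binary search finds $LB^\#$ with at most $22$ LPs.

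For metric instances with $I=J$ we also obtain a sharp threshold at one half. By Corollary 3, $O(p\log(1/\varepsilon))$ rounds always reach $(\frac12-\varepsilon)LB^\#$. In the $\ell_1$-instance, reaching $(\frac12+\varepsilon)LB^\#$ takes at least $2\varepsilon\,2^{p/3}$ rounds.

### 4.2 A matching upper bound

**Theorem 11.** *For every dimension $\ell$ and every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Every instance in an $\ell$-dimensional normed space satisfies $t_k\ge(1-\varepsilon)LB^\#$ for $k\ge2^{cp}$.*

*Proof.* Scale to $LB^\#=1$, so that $OPT\le3$. Let $\delta=\varepsilon/3$ and $\Delta=(1+8/\delta)^\ell$. The locations within distance $1$ of some customer lie in $p$ norm balls of radius $4$. Let $J'$ be a maximal subset of these locations with pairwise distances above $\delta$. By comparing volumes, a norm ball of radius $4$ contains at most $\Delta$ points of $J'$. In particular $|J'|\le p\Delta$.

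Let $\tau'$ be the least weight of a fractional cover of radius $1-\delta$ that is supported on $J'$. Then $\tau'>p$. Moving weights to their nearest points of $J'$ shows that $\tau(1-2\delta)\ge\tau'$.

If $\tau'$ is finite, it is attained at a vertex of the covering polyhedron. This vertex is determined by a nonsingular 0/1 matrix of order $|J'|$ with at most $\Delta$ ones per row. By Cramer's rule and Hadamard's inequality, $\tau'$ is a fraction with denominator at most $\Delta^{p\Delta/2}$.

In any case $\tau(1-2\delta)>q:=p+\Delta^{-p\Delta}$, so $LB_q^\#>1-2\delta$. Lemma 2 gives $t_k\ge1-3\delta$ as soon as $k\ge(p\Delta^{p\Delta}+1)\ln(1/\delta)$. ∎

### 4.3 Typical values of $p$

The instances of Theorem 10 are slow because $\tau(r)$ stays just above $p$ on a long interval. This cannot happen for many values of $p$ at once. We write $t_k(p)$ to show the dependence on $p$, and we need no triangle inequality.

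**Theorem 12.** *For arbitrary distances and all integers $k,P\ge1$ with $2P-1\le|J|$,*
$$\frac1P\sum_{p=P}^{2P-1}\big(LB_p^\#-t_k(p)\big)\le\Big(\frac{16}k+\frac1P\Big)LB^\#_P .$$

*Proof.* Fix $p$ and let $q_h=p(h+2)/h$, with $q_0=\infty$ and $LB^\#_\infty=0$. Lemma 2 for $h\ge1$, and $t_1\ge 0$ for $h=0$, give
$$(h+1)(h+2)\,t_{h+1}\ge h(h+1)\,t_h+2(h+1)\,LB^\#_{q_h}.$$
Hence $t_k\ge\sum_{h=0}^{k-1}\lambda_hLB^\#_{q_h}$, where the weights $\lambda_h=2(h+1)/(k(k+1))$ add up to one.

The difference $LB_p^\#-LB^\#_{q_h}$ is the length of the set of all $r\in[0,LB_p^\#)$ with $\tau(r)\le q_h$. This condition is equivalent to $h\le\xi:=2p/(\tau(r)-p)$. Moreover $\sum_{h\le\xi}\lambda_h\le\min\{1,(\xi+2)/k\}^2$. Therefore
$$LB_p^\#-t_k(p)\le\int_0^{LB_p^\#}\min\Big\{1,\frac2{k\,(1-p/\tau(r))}\Big\}^2dr .$$

Now fix $r<LB^\#_P$ and sum the integrand over all $p\in[P,2P)$ with $p<\tau(r)$. If $\tau(r)\ge4P$, each term is at most $4/k$. Otherwise each term is at most $\psi(\tau(r)-p)$, where $\psi(x)=\min\{1,8P/(kx)\}^2$ is nonincreasing. The sum is then at most $1+\int_0^\infty\psi(x)\,dx=1+16P/k$. Integrating over $r$ and dividing by $P$ proves the claim. ∎

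The order $1/k$ cannot be improved. Let $I=J$ be $n$ equally spaced points on a circle of length $1$ with the arc metric, and let $n\to\infty$ for fixed $p$ and $k$. Then $LB_p^\#\to1/(2p)$. Inequality (3) with $y\equiv p/n$ shows that $g_h=1-2p\,LB_h$ satisfies $g_{h+1}\ge g_h-g_h^2/2-o(1)$. As $g_0=1$, induction gives $g_k\ge1/(k+1)-o(1)$ for every $p$.

## 5 Conclusions

We have analyzed how quickly the lifting of Gaar and Sinnl (2022) improves the LP bound of the pCP. On metric instances it first closes an integrality gap of order $p$ to a constant within $\Theta(p)$ rounds. In the early rounds the Sherali–Adams hierarchy does asymptotically no better in the worst case. The rest of the way to $LB^\#$ can take exponentially many rounds in $p$, even in the plane, but only for exceptional values of $p$. This suggests combining the lifting with a binary search step when progress stalls.

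Two questions remain open. First, for $1-\theta^k>1/10$ we have proved the formula $\rho(p,k)=\min\{1-\theta^k,1/3\}$ only asymptotically, and we do not know whether it is exact. In particular, for $2\le p\le8$ Theorem 5 only places the integrality gap between $p+1$ and $10$. Second, our slow instances concern the lifting alone. It is open whether exponential stalling persists when dominance rules, upper bounds and general-purpose cuts are added.
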